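\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ur}{\mathsf{u}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[A stable varying masks algorithm]{A stable varying masks algorithm for the spectral concentration problem with a convex Fourier domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

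\begin{document}

\begin{abstract}
In this paper we consider the computation of the eigenpairs of the spectral concentration operator $\Kc$ in any dimension $d$, for a bounded Lipschitz space domain and a convex Fourier domain of size $R$. The leading eigenvalues $\lambda_k$ are exponentially close to $1$, so a direct diagonalization requires a number of digits proportional to $R$. We give an algorithm which computes $-\log(I-\Kc)$ within $\varepsilon$ in operator norm with only $O(\log(R/\varepsilon))$ digits. This yields every $1-\lambda_k$ with relative error $O(\varepsilon)$, and the eigenfunctions with an error governed by the gaps on the logarithmic scale. In place of a commuting differential operator we use a magnetic Laplacian in $2d$ variables, whose potential is updated while the space mask varies. The number of operations is polynomial in $R/\varepsilon$, but of high degree. We also prove that for $d\geq2$ and a generic $C^2$ space domain, no two positive eigenvalues ever meet when the masks are dilated.
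\end{abstract}

\maketitle

\section{Introduction}

The spectral concentration problem of Slepian, Landau and Pollak \cite{SP} asks which functions supported in a bounded domain $\Omega_S\subset\R^d$ have the largest share of their energy in a given set of frequencies. When this set is the dilate $R\Omega_F$ of a bounded domain, the answer is given by the eigenfunctions $\psi_1,\psi_2,\dots$ of
\begin{equation}\label{defK}
\Kc=\one_{\Omega_S}\,\mathcal F^{-1}\,\one_{R\Omega_F}\,\mathcal F\,\one_{\Omega_S},
\end{equation}
with eigenvalues $1>\lambda_1\geq\lambda_2\geq\dots>0$. For $\Omega_S=\Omega_F=[-1,1]$ and fixed $k$, Fuchs \cite{Fuchs} proved that
\begin{equation}\label{fuchs}
1-\lambda_k\sim c_k\,R^{k-1/2}e^{-2R},\qquad R\to\infty;
\end{equation}
see \cite{Kulikov} for recent estimates with growing $k$. By tensorization and monotonicity, $1-\lambda_k$ is exponentially small whenever both domains contain a cube. An exponentially small perturbation of $\Kc$ can therefore rotate the leading eigenfunctions arbitrarily within their span, and a method which only sees a rounded copy of $\Kc$ needs of the order of $R$ digits. The same obstacle is met with entanglement Hamiltonians of free fermions, which are computed with up to several hundred digits \cite{ETP}.

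For intervals and balls, the difficulty disappears thanks to a second-order differential operator which commutes with $\Kc$ \cite{SP,Slepian}. Such operators appear to be exceptional \cite{GLP}, and general domains are usually treated by direct diagonalization \cite{SW}.

Faou and Le H\'enaff \cite{FLH} constructed a commuting operator for quadratic domains, and for other domains they proposed the \emph{varying masks algorithm}. It shrinks both masks until the eigenvalues separate, and accepts an eigenvector of the shrunken problem once its concentration ratio is close enough to the target eigenvalue. This test cannot certify an eigenvector, since every vector in the span of the cluster passes it. They left open the rigorous foundation of the method, and the validity of their Assumption~1, according to which the eigenvalues stay distinct while the masks vary.

Exponential ill-conditioning has been overcome in related one-dimensional problems. Demmel \cite{Demmel} computes singular values of Cauchy and Vandermonde matrices to high relative accuracy by means of product formulas. Olver and Trogdon \cite{OT} solve Riemann--Hilbert problems uniformly in a large parameter after a steepest descent deformation. In several variables, Stieltjes and Arnoldi orthogonalization behave well in experiments \cite{LN,ZN}, but we know of no bound on their rounding errors which is polynomial in the degree. Nor do we know of a provably stable method for \eqref{defK} on general domains.

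Our results are the following.
\begin{itemize}
\item For the periodic problem with a convex set of frequencies and an arbitrary pixelated space mask, we construct a second-order differential operator in $2d$ variables which singles out the band-limited functions at the right scale. Its coefficients and the inverse of its gap are polynomially bounded (Theorem~\ref{thm:gap}).
\item In the same setting, we give an algorithm which finds these coefficients by varying the \emph{height} of the space mask. Rounding errors do not pass from one step to the next, and the final error is a polynomial factor times the unit roundoff (Theorem~\ref{thm:algo}).
\item For a bounded Lipschitz $\Omega_S$ and a convex body $\Omega_F$, we deduce that
\[
\Lc=-\log(I-\Kc)
\]
is computed within $\varepsilon$ with $O(\log(R/\varepsilon))$ digits and $(R/\varepsilon)^{O(1)}$ operations (Theorem~\ref{thm:main}). This is our main result. The operator $\Lc$ has the same eigenfunctions as $\Kc$, and it separates $\lambda_k$ from $\lambda_l$ as soon as the \emph{ratio} of $1-\lambda_k$ and $1-\lambda_l$ is away from $1$.
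\item For $d\geq2$ and a generic $C^2$ space domain, we prove that the positive eigenvalues are simple for all $R$ simultaneously (Theorem~\ref{thm:simple}). This is Assumption~1 of \cite{FLH} for dilations, in exact arithmetic.
\end{itemize}
These results concern stability rather than speed. The polynomial bounds have high degree, and we report no numerical experiments.

The main tool is H\"ormander's estimate for the $\dbar$ equation \cite{Hormander}. The link between weighted Christoffel functions and plurisubharmonic weights is classical \cite{BBW}, and Finski \cite{Finski} used it to describe exponentially small eigenvalues of Toeplitz operators. Updating a weight from a Bergman function is an idea of Donaldson \cite{Donaldson}. Here the Christoffel function serves as a diagonal preconditioner for the Cauchy--Riemann equations, for which purpose it need only be known within a constant factor.

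\subsection{Notations}
We write $\mathcal F f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and $\PW(F)$ for the space of $f\in L^2(\R^d)$ whose Fourier transform vanishes outside $F$. The operator $g\mapsto(g,f)f$ is denoted by $f\otimes f$. Inequalities between operators are meant in the sense of quadratic forms. We set $\langle y\rangle=(1+|y|^2)^{1/2}$ and $|\zeta|_1=\sum_l|\zeta_l|$. Constants $C$ depend only on $d$ in Sections \ref{sec:op} and \ref{sec:algo}, and also on $\Omega_S$ and $\Omega_F$ in Section~\ref{sec:Rd}.

\section{Derivation of a well-scaled concentration problem}

In this section $L^2$ is taken over $\R^d$ or over a torus. Let $H\subset L^2$ be a closed subspace with orthogonal projector $\Pi$, let $S$ be a measurable set, and let $\Kc=\one_S\Pi\one_S$. For $0<\tau\leq1$ we introduce the mask and the norm
\[
w_\tau=\tau\one_S+\one_{S^c},\qquad \|f\|_\tau^2=\int w_\tau|f|^2,
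\]
and the operator
\[
\Ac_\tau=\tau\Kc\,(I-\Kc+\tau\Kc)^{-1},\qquad 0\leq\Ac_\tau\leq I.
\]
It has the same eigenfunctions as $\Kc$, and it spreads over $(0,1)$ the eigenvalues for which $1-\lambda$ is comparable to $\tau$.

\begin{lemma}\label{lem:A}
The following properties hold.
\begin{enumerate}[label=\emph{\alph*)}]
\item For $g\in L^2$, we have $(\Ac_\tau g,g)^{1/2}=\sup\{|(\sqrt\tau\one_Sf,g)|:\ f\in H,\ \|f\|_\tau\leq1\}$.
\item If $(e_k)$ is an orthonormal basis of $(H,\|\cdot\|_\tau)$, then
\[
\Ac_\tau=\sum_k(\one_S\sqrt{w_\tau}\,e_k)\otimes(\one_S\sqrt{w_\tau}\,e_k).
\]
\item If $\|\Kc\|<1$ and $\Lc=-\log(I-\Kc)$, then for every $J\geq0$,
\[
\Big\|\Lc+\sum_{j=0}^J\log\big(I-\tfrac12\Ac_{2^{-j}}\big)\Big\|\leq\frac{2^{-J-1}}{1-\|\Kc\|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M:H\to L^2$ be the multiplication by $\one_S$. Then $\Kc=MM^*$ and $\|f\|_\tau^2=(Bf,f)$, where $B=I-(1-\tau)M^*M$. The square of the supremum in a) equals $\tau(MB^{-1}M^*g,g)=(\Ac_\tau g,g)$. It also equals $\sum_k|(\sqrt\tau\one_Se_k,g)|^2$, which gives b). Finally,
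\[
I-\tfrac12\Ac_\tau=(I-\Kc+\tfrac\tau2\Kc)(I-\Kc+\tau\Kc)^{-1},
\]
so the sum in c) telescopes to $\log(I-\Kc+2^{-J-1}\Kc)$. The bound follows from $\log(1+t)\leq t$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $\Ac_\tau$ and $\Ac_\tau'$ be associated with $(H,S)$ and $(H',S')$. We regard $S$ and $S'$ as subsets of $\R^d$, and both operators as acting on $L^2(\R^d)$. Let $0<\eta\leq1$. Assume that for each $f\in H$ with $\|f\|_\tau\leq1$ there is $f'\in H'$, of norm at most $1+\eta$ for the mask associated with $S'$, such that $\sqrt\tau\|\one_Sf-\one_{S'}f'\|_{L^2}\leq\eta$. Then $\Ac_\tau\leq\Ac_\tau'+8\eta I$.
\end{lemma}

\begin{proof}
For $\|g\|_{L^2}=1$, Lemma \ref{lem:A}\,a) gives $(\Ac_\tau g,g)^{1/2}\leq(\Ac'_\tau g,g)^{1/2}+2\eta$. It remains to take squares.
\end{proof}

\section{A differential operator for arbitrary pixelated masks}\label{sec:op}

In this section and the next, we work on $\T^d=(\R/2\pi\Z)^d$ with its normalized measure. We fix integers $R,P\geq1$ and $J\geq0$, and the following data.
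\begin{itemize}
\item The Fourier mask is a set $\Lambda\subset\Z^d\cap[-R,R]^d$. It consists of all the lattice points of a convex set, and it is not contained in a hyperplane. We set $n=\#\Lambda$ and $H=\mathrm{Span}\{e^{ik\cdot x}:k\in\Lambda\}$.
\item The torus is cut into $P^d$ equal cubes, called pixels, and $S$ is any union of pixels.
\item The parameter $\tau$ belongs to $[2^{-J},1]$.
\end{itemize}
Elements of $H$ are holomorphic functions of $z=x+iy$ on $X=(\C/2\pi\Z)^d$.

\subsection{Properties of the Christoffel function}

\begin{lemma}[Markov inequality]\label{lem:markov}
There is an absolute constant $C_0\geq1$ such that, with $A=C_0P(R+J)^2$, we have $\|\partial_{x_l}f\|_\tau\leq A\|f\|_\tau$ for $f\in H$ and $1\leq l\leq d$.
\end{lemma}

\begin{proof}
By freezing the other variables, it suffices to treat a trigonometric polynomial $f$ of degree at most $R$ in one variable. It satisfies $\|f^{(j)}\|_{L^\infty}\leq R^j\sqrt{2R+1}\,\|f\|_{L^2}$. Let $Q$ be a pixel, and let $p$ be the Taylor polynomial of $f$ at its center, of degree $q=C(R+J)$ with $C$ a large integer. By Taylor's formula,
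\[
|f-p|+|f'-p'|\leq2^{-J}\|f\|_{L^2}\leq\|f\|_\tau\quad\text{on }Q.
\]
The $L^2$ Markov inequality \cite{HST} states that $\|p'\|_{L^2(Q)}\leq CPq^2\|p\|_{L^2(Q)}$. Hence
\[
\|f'\|_{L^2(Q)}\leq CPq^2\big(\|f\|_{L^2(Q)}+P^{-1/2}\|f\|_\tau\big).
\]
We take squares, multiply by the value of $w_\tau$ on $Q$, and sum over the $P$ pixels.
\end{proof}

Let $e_1,\dots,e_n$ be an orthonormal basis of $(H,\|\cdot\|_\tau)$, and define
\[
\kappa_\tau(z)=\sup\{|f(z)|:f\in H,\ \|f\|_\tau\leq1\}=\Big(\sum_{k=1}^n|e_k(z)|^2\Big)^{1/2}.
\]
Thus $\kappa_\tau^{-2}$ is the Christoffel function. For $\tau=1$ it is explicit, since $\kappa_1(z)^2=\sum_{k\in\Lambda}e^{-2k\cdot y}$. The weight that we shall use is
\begin{equation}\label{defb}
b_\tau=\big(\kappa_\tau^2+e^{2\delta\langle y\rangle}\kappa_1^2\big)^{1/2},\qquad\delta=\tfrac12(2\sqrt d\,R)^{1-d}.
\end{equation}

\begin{lemma}\label{lem:b}
These functions enjoy the following properties.
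\begin{enumerate}[label=\emph{\alph*)}]
\item $\kappa_1\leq\kappa_\tau\leq2^{J/2}\kappa_1$ and $b_\tau\leq b_{\tau/2}\leq\sqrt2\,b_\tau$.
\item $|\partial^\alpha f(z)|\leq A^{|\alpha|}\kappa_\tau(z)\|f\|_\tau$ for $f\in H$, $z\in X$ and $\alpha\in\mathbb N^d$.
\item $\kappa_\tau(z+\zeta)\leq e^{A|\zeta|_1}\kappa_\tau(z)$ and $b_\tau(z+\zeta)\leq e^{2A|\zeta|_1}b_\tau(z)$ for $\zeta\in\C^d$.
\item $\log b_\tau$ is smooth and plurisubharmonic on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point a) follows from $2^{-J}\leq w_\tau\leq1$ and $w_\tau/2\leq w_{\tau/2}\leq w_\tau$. Since $H$ is stable under differentiation, b) follows from Lemma~\ref{lem:markov}. Summing the Taylor series of $f$ gives the first part of c), and the second part follows because $\delta\leq A$. Finally, $\log\kappa_\tau^2$ is the logarithm of a sum of squared moduli of holomorphic functions without common zero, and $2\delta\langle y\rangle+\log\kappa_1^2$ is a convex function of $y$. Both are plurisubharmonic, hence so is the logarithm of the sum of their exponentials.
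\end{proof}

\subsection{A spectral gap}

We use the following form of H\"ormander's theorem; see \cite{Hormander} and \cite[Ch.~VIII, Thm.~6.1]{Demailly}. It applies because $X\simeq(\C^*)^d$ is Stein and flat, with trivial canonical bundle. Let $\Phi$ be a smooth real function on $X$ such that $(\partial_{z_j}\partial_{\bar z_l}\Phi)\geq c(z)I$, with $c>0$ continuous. For every $\dbar$-closed $(0,1)$-form $\beta\in L^2$ with compact support, there is a function $U$ such that
\begin{equation}\label{hormander}
\dbar U=\beta,\qquad\int_X|U|^2e^{-\Phi}\leq2\int_Xc^{-1}|\beta|^2e^{-\Phi}.
\end{equation}

\begin{theorem}\label{thm:gap}
Let $Y\geq1/\delta$, and let $G$ be a Lipschitz function on $X$ supported in $X_Y=\{|y|\leq Y\}$. Then there exists $f\in H$ such that
\[
\int_{X_Y}|G-f|^2\,b_\tau^{-2}\leq CY^4\int_{X_Y}|\dbar G|^2\,b_\tau^{-2}.
\]
\end{theorem}

\begin{proof}
Take $\Phi=2\log b_\tau+\langle y\rangle/Y$. The real Hessian of $\langle y\rangle$ is at least $\langle y\rangle^{-3}I$, so Lemma \ref{lem:b}\,d) allows us to take $c=1/(4Y\langle y\rangle^3)$. On $X_Y$ we have $c^{-1}\leq CY^4$ and $e^{-2}b_\tau^{-2}\leq e^{-\Phi}\leq b_\tau^{-2}$. We apply \eqref{hormander} to $\beta=\dbar G$. The function $f=G-U$ is holomorphic on $X$, satisfies the required estimate, and $\int_X|f|^2e^{-\Phi}<\infty$.

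It remains to prove that $f\in H$. Write $f=\sum_{k\in\Z^d}f_ke^{ik\cdot z}$ and $h(y)=\max_{k\in\Lambda}(-k\cdot y)$. By Lemma \ref{lem:b}\,a) and $1/Y\leq\delta$, the function $\Phi-2h(y)-3\delta|y|$ is bounded above. Parseval's identity in $x$ then gives
\begin{equation}\label{parseval}
|f_k|^2\int_{\R^d}\exp\big(-2k\cdot y-2h(y)-3\delta|y|\big)\,dy<\infty.
\end{equation}
Let $k\in\Z^d\setminus\Lambda$. By convexity, $k$ lies strictly beyond a facet of the convex hull of $\Lambda$. This facet has an outer normal $\nu\in\Z^d$ which is the exterior product of $d-1$ differences of points of $\Lambda$. Hence $|\nu|\leq(2\sqrt d\,R)^{d-1}=1/(2\delta)$. By integrality, $\nu\cdot k\geq1+\max_{k'\in\Lambda}\nu\cdot k'$. At $y=-\nu/|\nu|$, the exponent in \eqref{parseval} is therefore at least $4\delta-3\delta>0$. It is positive on an open cone, so the integral diverges and $f_k=0$.
\end{proof}

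\begin{remark}
Put $\varphi=\log b_\tau$ and $v=e^{-\varphi}G$. The integral on the right in Theorem~\ref{thm:gap} is the quadratic form of
\[
\Pc=\sum_{l=1}^d(\partial_{\bar z_l}+\partial_{\bar z_l}\varphi)^*(\partial_{\bar z_l}+\partial_{\bar z_l}\varphi),
\]
a magnetic Laplacian of Pauli type. By Lemma \ref{lem:b}\,c), $|\nabla\varphi|\leq CA$. The theorem says that the states of low energy are close to $e^{-\varphi}H$. The exponentially small parameter $\tau$ enters these bounds only through its logarithm.
\end{remark}

\section{The stable varying masks algorithm}\label{sec:algo}

Let $\ur\leq1/2$ be the unit roundoff, and set
\[
m=\lceil\log_2(1/\ur)\rceil,\qquad\Theta=R+P+J+m.
\]
In this section, $\alpha\lesssim\beta$ means that $\alpha\leq\Theta^C\beta$ for a constant $C$ depending only on $d$.

\subsection{Discretization of the differential operator}

We use local holomorphic polynomials on overlapping cubes, in the spirit of \cite{MB}. Let $N$ be the least multiple of $P$ with $N\geq40dA$, and let
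\[
\rho=2\pi/N,\qquad Y=(J+m)/\delta.
\]
Divide the pixels into cubes of side $\rho$, and call $\Gamma_0\subset\T^d$ the set of their centers. The nodes are the points of $\Gamma_0+i\rho\Z^d$, and $\Gamma$ is the set of nodes with $|y|\leq Y$. With $\square=([-1,1]+i[-1,1])^d$, each node $p$ carries the cube $Q_p=p+\rho\square$. We write $q\sim p$ when the interiors of $Q_p$ and $Q_q$ meet. Note that
\begin{equation}\label{small}
A|z-p|_1\leq\sqrt2\,d\rho A\leq\tfrac14\quad\text{for }z\in Q_p.
\end{equation}

Let $V$ be the space of families $v=(v_p)_{p\in\Gamma}$ of holomorphic polynomials of degree at most $m$, with norm $\|v\|^2=\sum_p\|v_p\|^2_{L^2(\square)}$. We have $\dim V\lesssim1$. A \emph{scaling} is a family $a=(a_p)_{p\in\Gamma}$ of powers of two. It is \emph{admissible} for $\tau$ if
\[
\tfrac14b_\tau(p)\leq a_p\leq4b_\tau(p),\qquad p\in\Gamma.
\]
Given $a$ and $v$, we put $g_p(z)=a_pv_p((z-p)/\rho)$ for $p\in\Gamma$, and $g_p=0$ for the other nodes. We then define three linear maps.
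\begin{itemize}
\item The sparse Hermitian matrix $\bP$ on $V$ measures the mismatch between neighbors:
\[
(\bP v,v)=\rho^{-2d}\sum_{p\in\Gamma}\sum_{q\sim p}a_p^{-2}\int_{Q_p\cap Q_q}|g_p-g_q|^2.
\]
The inner sum includes the neighbors outside $\Gamma$. The matrix depends on $a$ only through the ratios $a_q/a_p$ with $q\sim p$.
\item The evaluation map $\bE:V\to L^2(\T^d)$ is given by $\bE v=\sqrt{w_\tau}\,g_p$ on the real cube of side $\rho$ centered at $p\in\Gamma_0$.
\item The map $\iota:H\to V$ is such that, for $v=\iota f$ and $p\in\Gamma$, the function $g_p$ is the Taylor polynomial $T_pf$ of degree $m$ of $f$ at $p$. It is used only in the analysis.
\end{itemize}

\begin{proposition}\label{prop:disc}
Assume that $a$ is admissible for $\tau$, and that $\ur\leq\Theta^{-C}$ with $C$ large enough. Then:
\begin{enumerate}[label=\emph{\alph*)}]
\item $\|\bP\|+\|\bE\|\lesssim1$.
\item For $f\in H$, we have $\|f\|_\tau\lesssim\|\iota f\|\lesssim\|f\|_\tau$ and
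\[
\|\bE\iota f-\sqrt{w_\tau}f\|_{L^2}+(\bP\iota f,\iota f)^{1/2}\lesssim\ur\|f\|_\tau.
\]
\item The $n$ smallest eigenvalues of $\bP$ are $\lesssim\ur^2$, and all the others are $\gtrsim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) By \eqref{small} and Lemma \ref{lem:b}\,c), on $Q_p$ the functions $\kappa_\tau$ and $b_\tau$ are within constant factors of $\kappa_\tau(p)$ and $a_p$ respectively. In particular $a_q/a_p\leq C$ for $q\sim p$, so $\|\bP\|\leq C$. Since $\int_{\T^d}w_\tau\kappa_\tau^2=n$, we also have
\begin{equation}\label{realnodes}
w_\tau(p)\kappa_\tau(p)^2\leq Cn\rho^{-d}\lesssim1,\qquad p\in\Gamma_0.
\end{equation}
On $\T^d$, Lemma \ref{lem:b}\,a) gives $b_\tau\leq2\kappa_\tau$, so that $\sqrt{w_\tau(p)}\,a_p\lesssim1$ on $\Gamma_0$. By the mean value inequality,
\begin{equation}\label{mean}
|v_p|\leq C\|v_p\|_{L^2(\square)}\quad\text{on }[-\tfrac12,\tfrac12]^d.
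\end{equation}
Hence $\|\bE\|\lesssim1$.

b) By \eqref{small} and Lemma \ref{lem:b}\,b), we have on $Q_p$
\begin{equation}\label{taylor}
|T_pf|\leq2\kappa_\tau(p)\|f\|_\tau,\qquad|f-T_pf|\leq\sum_{j>m}\frac{4^{-j}}{j!}\,\kappa_\tau(p)\|f\|_\tau\leq\ur\,\kappa_\tau(p)\|f\|_\tau.
\end{equation}
As $\kappa_\tau(p)\leq4a_p$, the first bound gives $\|\iota f\|\lesssim\|f\|_\tau$. The second bound and \eqref{realnodes} give the estimate on $\bE\iota f$. Since $\ur$ is small, it follows that $\|f\|_\tau\leq2\|\bE\iota f\|_{L^2}\lesssim\|\iota f\|$.

In $(\bP\iota f,\iota f)$, a term with $p,q\in\Gamma$ is at most $C\ur^2\|f\|_\tau^2$ by \eqref{taylor}. If $q\notin\Gamma$, then $|\mathrm{Im}\,p|\geq Y-1$, and \eqref{defb} with Lemma \ref{lem:b}\,a) gives
\[
\kappa_\tau(p)/b_\tau(p)\leq2^{J/2}e^{-\delta(Y-1)}\leq C\ur.
\]
Such a term therefore obeys the same bound. The number of terms is $\lesssim1$.

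c) The bound on the first $n$ eigenvalues follows from b) and the min-max principle. For the others, take $v\in V$. Let $\chi_p$ be the multilinear hat function supported in $Q_p$. The $\chi_p$ sum to $1$ over all nodes, and $|\nabla\chi_p|\leq C/\rho$. The function $G=\sum_p\chi_pg_p$ is Lipschitz and supported in $\bigcup_{p\in\Gamma}Q_p\subset X_{Y+1}$. On $Q_p$,
\[
G-g_p=\sum_{q\sim p}(g_q-g_p)\chi_q,\qquad\dbar G=\sum_{q\sim p}(g_q-g_p)\,\dbar\chi_q.
\]
Consequently,
\[
\sum_{p\in\Gamma}a_p^{-2}\int_{Q_p}|G-g_p|^2+\int_X|\dbar G|^2b_\tau^{-2}\lesssim(\bP v,v).
\]
Let $f\in H$ be given by Theorem~\ref{thm:gap}. We write $g_p-T_pf=(g_p-G)+(G-f)+(f-T_pf)$. The bounded overlap of the cubes and \eqref{taylor} yield
\[
\|v-\iota f\|\lesssim(\bP v,v)^{1/2}+\ur\|f\|_\tau\lesssim(\bP v,v)^{1/2}+\ur\|\iota f\|.
\]
Now suppose that $v\perp\iota H$. Then $\|v\|$ and $\|\iota f\|$ are both at most $\|v-\iota f\|$. The last term can be absorbed, and we get $\|v\|^2\lesssim(\bP v,v)$. Since $\dim\iota H=n$, the min-max principle concludes the proof.
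\end{proof}

\subsection{Varying the mask}

An admissible scaling requires $\kappa_\tau$, which is part of what we want to compute. However, $b_1$ is explicit, and halving $\tau$ changes $b_\tau$ by a factor at most $\sqrt2$. This leads to Algorithm~\ref{algo}, where $[t]$ denotes a power of two closest to $t$ on the logarithmic scale.

\begin{algorithm}
\caption{Stable varying masks method}\label{algo}
\begin{algorithmic}[1]
\Require the masks $S$ and $\Lambda$, and the number of steps $J$.
\State $a_p\gets[b_1(p)]$ for $p\in\Gamma$.
\For{$j=0,\dots,J$}
\State Set $\tau=2^{-j}$, and assemble $\bP$ and $\bE$ with the scaling $a$.
\State Find orthonormal eigenvectors for the $n$ smallest eigenvalues of $\bP$.
\State Recombine them into $v^1,\dots,v^n$ with $\bE v^1,\dots,\bE v^n$ orthonormal (Cholesky).
\State Record $\widetilde\Ac_j=\sum_k(\one_S\bE v^k)\otimes(\one_S\bE v^k)$.
\State $a_p\gets\big[\big(a_p^2\sum_k|v^k_p(0)|^2+e^{2\delta\langle\mathrm{Im}\,p\rangle}\kappa_1(p)^2\big)^{1/2}\big]$ for $p\in\Gamma$.
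\EndFor
\end{algorithmic}
\end{algorithm}

We use the standard model of floating point arithmetic, with elementary functions evaluated to working precision. Polynomials are expanded in orthonormal bases of the reference cubes. The integrals and values of these basis functions depend only on $d$ and $m$, and we take them as tabulated to working precision, like the nodes of a quadrature rule. The $a_p$ are stored through their integer exponents, of size $\lesssim1$, and line 7 is evaluated after division by $a_p$. We recall that the Hermitian eigendecomposition, the Cholesky factorization and triangular solves have polynomial cost and are backward stable, with relative backward error at most $\ur$ times a polynomial in the dimension \cite{Higham,Parlett}.

\begin{theorem}\label{thm:algo}
There is a constant $C$, depending only on $d$, with the following property. Let $S$ and $\Lambda$ be as in Section~\ref{sec:op}, and assume that $\ur\leq\Theta^{-C}$. Then Algorithm~\ref{algo} performs at most $\Theta^C$ operations, and its floating point output satisfies
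\[
\|\widetilde\Ac_j-\Ac_{2^{-j}}\|\leq\Theta^C\ur,\qquad j=0,\dots,J.
\]
\end{theorem}

\begin{proof}
We prove by induction that the scaling used at step $j$ is admissible for $\tau=2^{-j}$. This is clear for $j=0$. Assume it at step $j$, so that Proposition~\ref{prop:disc} applies.

Let $Z\subset V$ be the spectral subspace of $\bP$ for its $n$ smallest eigenvalues, with projector $\Pi_Z$. By b) and c), for $f\in H$,
\[
\|\iota f-\Pi_Z\iota f\|\lesssim(\bP\iota f,\iota f)^{1/2}\lesssim\ur\|f\|_\tau.
\]
Hence $\Pi_Z\iota$ is a bijection from $(H,\|\cdot\|_\tau)$ onto $Z$, and both it and its inverse have norm $\lesssim1$. By a) and b) again, $\|v\|\lesssim\|\bE v\|_{L^2}\lesssim\|v\|$ on $Z$.

The rounding errors in lines 3 and 4 amount to a perturbation of $\bP$ of norm $\lesssim\ur$, while the gap above the $n$-th eigenvalue is $\gtrsim1$. By the Davis--Kahan theorem \cite{DK}, the computed vectors are at distance $\lesssim\ur$ from an orthonormal basis of $Z$. The Gram matrix factored in line 5 and its inverse therefore have norm $\lesssim1$. Thus the computed $v^k$ have norm $\lesssim1$, they are at distance $\lesssim\ur$ from $Z$, and the Gram matrix of the $\bE v^k$ is at distance $\lesssim\ur$ from the identity.

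It follows that there are $f_k\in H$ with $\|f_k\|_\tau\lesssim1$ and $\|v^k-\iota f_k\|\lesssim\ur$. By b), their Gram matrix for $\|\cdot\|_\tau$ is also at distance $\lesssim\ur$ from the identity. Orthonormalizing them, we get an orthonormal basis $(e_k)$ of $(H,\|\cdot\|_\tau)$ such that
\begin{equation}\label{basis}
\|v^k-\iota e_k\|+\|\bE v^k-\sqrt{w_\tau}\,e_k\|_{L^2}\lesssim\ur.
\end{equation}
Lemma \ref{lem:A}\,b) now gives $\|\widetilde\Ac_j-\Ac_\tau\|\lesssim\ur$.

Finally, $(\iota e_k)_p(0)=e_k(p)/a_p$. By \eqref{mean} and \eqref{basis},
\[
\Big|a_p\Big(\sum_k|v_p^k(0)|^2\Big)^{1/2}-\kappa_\tau(p)\Big|\lesssim\ur\,a_p\leq4\ur\,b_\tau(p).
\]
The quantity rounded in line 7 is thus $b_\tau(p)$, with a relative error $\lesssim\ur$. The new $a_p$ is within a factor $2$ of $b_\tau(p)$, and by Lemma \ref{lem:b}\,a) it is admissible for $\tau/2$. Admissibility is the only information passed to the next step, so none of the constants depends on $j$.
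\end{proof}

\section{The problem on the whole space}\label{sec:Rd}

We return to the operator \eqref{defK}. Let $\Omega_S$ be a bounded open set with Lipschitz boundary, which may have corners, holes and several components. Let $\Omega_F$ be a convex body, that is, a compact convex set with nonempty interior. By the invariances of the problem \cite[Lemmas 3 and 4]{FLH}, we assume that $\Omega_S\subset[-1,1]^d$ and that $0$ is interior to $\Omega_F$. We take $R\geq2$, and write
\[
S=\Omega_S,\qquad F=R\Omega_F,\qquad T=R+J.
\]
As before, $\tau\in[2^{-J},1]$.

\subsection{Reduction to a periodic problem}

An error bound for $\Kc$ itself would be useless here. We need approximations which hold for $\Ac_\tau$, uniformly in $\tau$.

\begin{lemma}\label{lem:bdry}
If $f\in\PW(2F)$ and $\dist(x,S^c)\leq T^{-2}$, then $|f(x)|\leq CT^d\|f\|_\tau$.
\end{lemma}

\begin{proof}
By the uniform exterior cone condition, a point of $S^c$ nearest to $x$ lies in a parallelepiped $Q\subset S^c$ congruent to a fixed one. We have $\|\partial^\alpha f\|_{L^\infty}\leq(CR)^{|\alpha|+d/2}\|f\|_{L^2}$. Let $p$ be the Taylor polynomial of $f$ at the center of $Q$, of degree $q=\lceil CT\rceil$. If $C$ is large enough, then
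\[
|f-p|\leq2^{-J}\|f\|_{L^2}\leq\|f\|_\tau
\]
within distance $1$ of $Q$. As $w_\tau=1$ on $Q$, this gives $\|p\|_{L^2(Q)}\leq C\|f\|_\tau$. Expanding in Legendre polynomials, we obtain $\sup_Q|p|\leq Cq^d\|f\|_\tau$. Markov's inequality $\sup_Q|\partial^\alpha p|\leq(Cq^2)^{|\alpha|}\sup_Q|p|$ and Taylor's formula then give $|p(x)|\leq e^{Cq^2/T^2}\sup_Q|p|$, and the lemma follows.
\end{proof}

We denote by $\Ac_\tau(S,F)$ the operator associated with $S$ and $\PW(F)$. Given integers $L$ and $P$, we cut $[-\pi L,\pi L]^d$ into $P^d$ pixels, and let $S'$ be the union of those whose center lies in $S$. We denote by $\Ac^{\rm per}_\tau$ the operator associated with $S'$ and with the $2\pi L$-periodic functions whose frequencies lie in $F$. After division of $x$ by $L$, this is the setting of Section~\ref{sec:op}, with $\Lambda=LF\cap\Z^d$.

\begin{proposition}\label{prop:per}
For $0<\eta\leq1/2$, one can choose $L,P\leq(T/\eta)^C$ such that $\Lambda$ is not contained in a hyperplane and
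\[
\|\Ac_\tau(S,F)-\Ac_\tau^{\rm per}\|\leq C\eta\quad\text{for all }\tau\in[2^{-J},1].
\]
\end{proposition}

\begin{proof}
Let $\Delta=\eta^2/(C_1T^{2d})$ with $C_1$ large, and let $F_\pm=(1\pm\Delta)F$. We choose $L$ in Step 3, and then $P$ so that the pixels have diameter at most $\Delta$. We write $\Ac\preceq\Ac'$ for $\Ac\leq\Ac'+C\eta I$.

\emph{Step 1: moving the space mask.} The set $B=\{\dist(\cdot,\partial S)\leq4\sqrt d\,\Delta\}$ has measure at most $C\Delta$. By Lemma~\ref{lem:bdry} and the choice of $C_1$,
\begin{equation}\label{layer}
\int_B|f|^2\leq\eta^2\|f\|_\tau^2,\qquad f\in\PW(F_+).
\end{equation}
The sets $S$ and $S'$ differ only inside $B$. The ratio of the squared norms associated with $S'$ and $S$ thus lies in $[1-\eta^2,1+\eta^2]$. Lemma~\ref{lem:comp}, applied in both directions with $f'=f$, gives $\|\Ac_\tau(S,F_\pm)-\Ac_\tau(S',F_\pm)\|\leq C\eta$.

\emph{Step 2: dilating the Fourier mask.} Let $f\in\PW(F_+)$ with $\|f\|_\tau\leq1$, and let $s=(1-\Delta)/(1+\Delta)$. Then $f'(x)=f(sx)$ belongs to $\PW(F_-)$. The sets $S$ and $sS$ differ only inside $B$, so \eqref{layer} gives $\|f'\|_\tau^2\leq s^{-d}(1+\eta^2)\leq(1+\eta)^2$. Moreover,
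\[
\sqrt\tau\|f-f'\|_{L^2(S)}\leq C\Delta\sqrt\tau\|\nabla f\|_{L^\infty}\leq C\Delta R^{1+d/2}\leq\eta.
\]
Hence $\Ac_\tau(S,F_+)\preceq\Ac_\tau(S,F_-)$.

\emph{Step 3: periodization.} In this step the norms refer to $S'\subset[-2,2]^d$. We use the Lebesgue measure on the period cell, which does not change $\Ac^{\rm per}_\tau$. Let $r$ be the least integer with $4^{1-r}\leq2^{-J}\eta^2$, and let
\[
\omega(x)=\prod_{l=1}^d\frac{\sin(x_l/2L)}{x_l/2L},\qquad\chi=\omega^r.
\]
We have $\sum_{k\in\Z^d}\omega(x+2\pi Lk)^2=1$ for all $x$, and $|\omega(x+2\pi Lk)|\leq1/2$ for $x\in S'$ and $k\neq0$. Therefore
\begin{equation}\label{chi}
\sum_k\chi(x+2\pi Lk)^2\leq1\ \text{ on }\R^d,\qquad\sum_{k\neq0}\chi(x+2\pi Lk)^2\leq\tau\eta^2\ \text{ on }S'.
\end{equation}
Take $L=\lceil Cr/\Delta\rceil$ with $C$ large. Then $|1-\chi|\leq\eta$ on $S'$, the spectrum $[-\frac r{2L},\frac r{2L}]^d$ of $\chi$ lies in $\Delta F$, and $\Lambda$ contains $\{-1,0,1\}^d$.

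If $f$ is periodic with frequencies in $F$ and $\|f\|_\tau\leq1$, then $f'=\chi f\in\PW(F_+)$. By \eqref{chi} we have $\|f'\|_\tau^2\leq1+\eta^2$, and clearly $\sqrt\tau\|f-f'\|_{L^2(S')}\leq\eta$.

Conversely, let $f\in\PW(F_-)$ with $\|f\|_\tau\leq1$. Then $\chi f$ is integrable and its spectrum lies in $F_-+\Delta F=F$. Its periodization $f'=\sum_k(\chi f)(\cdot+2\pi Lk)$ thus has frequencies in $F$. By the Cauchy--Schwarz inequality and \eqref{chi}, $|f'(x)|^2\leq\sum_k|f(x+2\pi Lk)|^2$. Since $w_\tau=1$ outside the period cell, $\|f'\|_\tau\leq1$. Separating the term $k=0$, we get in the same way $\sqrt\tau\|f-f'\|_{L^2(S')}\leq2\eta$.

Lemma~\ref{lem:comp} now yields $\Ac_\tau(S',F_-)\preceq\Ac_\tau^{\rm per}\preceq\Ac_\tau(S',F_+)$. By Lemma \ref{lem:A}\,a) we also have $\Ac_\tau(S,F_-)\leq\Ac_\tau(S,F)\leq\Ac_\tau(S,F_+)$. Steps 1 and 2 show that the four outer operators are within $C\eta$ of each other, which concludes the proof.
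\end{proof}

\subsection{Approximating eigenvalues and eigenvectors}

\begin{theorem}\label{thm:main}
Let $\Omega_S$ be a bounded Lipschitz open set and $\Omega_F$ a convex body. There is a constant $C$ such that the following holds for all $R\geq2$ and $0<\varepsilon\leq1/2$. Run Algorithm~\ref{algo} on the periodic problem of Proposition~\ref{prop:per}, with $J$ and $\eta$ given by \eqref{param} below and a mantissa of $\lceil C\log(R/\varepsilon)\rceil$ bits. Set
\[
\widetilde\Lc=-\sum_{j=0}^J\log\big(I-\tfrac12\widetilde\Ac_j\big).
\]
This takes at most $(R/\varepsilon)^C$ operations, and the result is a Hermitian operator of finite rank such that
\[
\|\widetilde\Lc+\log(I-\Kc)\|\leq\varepsilon,
\]
where $\Kc$ is the operator \eqref{defK}.
\end{theorem}

\begin{proof}
We use Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Kovrijkine}. If a set $E$ occupies a fixed fraction of every cube of some fixed side, then $\|f\|_{L^2(E)}\geq e^{-C(1+R)}\|f\|_{L^2}$ for $f\in\PW([-R,R]^d)$. With $E=\Omega_S^c$, this gives $1-\lambda_1\geq2^{-C_2R}$ for some $C_2$. We take
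\begin{equation}\label{param}
J=\lceil C_2R+\log_2(1/\varepsilon)\rceil,\qquad\eta=\frac{\varepsilon}{C_3(J+1)},
\end{equation}
with $C_3$ large. The truncation error in Lemma \ref{lem:A}\,c) is then at most $\varepsilon/2$.

The bandwidth, the number of pixels and the number of steps of the periodic problem are bounded by a power of $R/\varepsilon$. If $\ur$ is a large enough power of $\varepsilon/R$, Theorem~\ref{thm:algo} applies and its error is at most $\eta$. Together with Proposition~\ref{prop:per}, this gives $\|\widetilde\Ac_j-\Ac_{2^{-j}}(S,F)\|\leq C\eta$ for all $j\leq J$.

By its power series, the map $\Ac\mapsto\log(I-\Ac/2)$ is $2$-Lipschitz on the ball $\|\Ac\|\leq3/2$. It is evaluated on $\widetilde\Ac_j$ by a Hermitian eigendecomposition of polynomial size, with an error at most $\eta$. The $J+1$ terms therefore contribute a total error at most $C(J+1)\eta$, which is less than $\varepsilon/2$ when $C_3$ is large.
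\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $(\widetilde\ell_k,\widetilde\psi_k)$ be the normalized eigenpairs of $\widetilde\Lc$, in decreasing order. Then for every $k$,
\[
e^{-\varepsilon}\leq\frac{e^{-\widetilde\ell_k}}{1-\lambda_k}\leq e^{\varepsilon}.
\]
If moreover $\lambda_k$ is simple, then
\[
\sin\angle(\widetilde\psi_k,\psi_k)\leq\frac{2\varepsilon}{\gamma_k},\qquad\gamma_k=\inf_{l\neq k}\Big|\log\frac{1-\lambda_l}{1-\lambda_k}\Big|.
\]
\end{corollary}

\begin{proof}
Let $\ell_k=-\log(1-\lambda_k)$. The min-max principle gives $|\widetilde\ell_k-\ell_k|\leq\varepsilon$, hence $\|(\Lc-\ell_k)\widetilde\psi_k\|_{L^2}\leq2\varepsilon$. On the orthogonal complement of $\psi_k$, we have $|\Lc-\ell_k|\geq\gamma_k$.
\end{proof}

\begin{remark}
Since $\|\Lc\|\leq CR$, the final diagonalization needs no additional precision. For intervals and fixed $k$, \eqref{fuchs} gives $\gamma_k\sim\log R$, whereas the corresponding gap of $\Kc$ is exponentially small. If $\Omega_S$ is convex and $\Omega_F$ is Lipschitz, one can exchange the two masks. The eigenvalues are unchanged, and the eigenfunctions with $\lambda_k\geq1/2$ are recovered by a truncated Fourier transform, which amplifies errors by a factor at most $\sqrt2$.
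\end{remark}

\section{Simplicity of the eigenvalues}

Shrinking both masks by a factor $\mu$ amounts to replacing $R$ by $\mu^2R$. The next result shows that for a generic domain, all the $\gamma_k$ stay positive along this whole family. The proof follows the transversality method of \cite{Uhlenbeck,Teytel}. The point specific to our problem is that the eigenfunctions are entire, while a generic boundary is nowhere analytic.

Let $\Omega$ be a bounded open set with $C^\infty$ boundary and outer normal $\nu$. For $\theta$ in a small open ball $\mathcal U$ of $C^2(\partial\Omega)$ centered at $0$, let $\Omega_\theta$ be the perturbed domain with boundary $\{\sigma+\theta(\sigma)\nu(\sigma):\sigma\in\partial\Omega\}$.

\begin{theorem}\label{thm:simple}
Let $d\geq2$, and let $\Omega_F$ be a bounded set of positive measure. For $\theta$ in a dense $G_\delta$ subset of $\mathcal U$, the positive eigenvalues of \eqref{defK} with $\Omega_S=\Omega_\theta$ are simple for every $R>0$.
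\end{theorem}

\begin{proof}
These eigenvalues are those of the compact operator $\Kc'(\theta,R)$ on $L^2(\Om_F)$ defined by
\[
(\Kc'\phi_1,\phi_2)=\Big(\frac R{2\pi}\Big)^d\int_{\Omega_\theta}f_1\overline{f_2},\qquad f_l(x)=\int_{\Omega_F}\phi_l(\xi)e^{iRx\cdot\xi}d\xi.
\]
This operator depends smoothly on $(\theta,R)$. The derivative of the above form in a direction $\dot\theta$ is the integral of $\dot\theta f_1\overline{f_2}$ against a positive density on $\partial\Omega_\theta$. Let $\mathcal G_N$ be the set of $\theta$ for which the eigenvalues in $[1/N,1]$ are simple for all $R\in[1/N,N]$. It is open by compactness. By Baire's theorem, it suffices to prove that it is dense.

The functions $\theta_0\in\mathcal U$ which are $C^\infty$ on no open subset of $\partial\Omega$ are dense, and we fix one of them. No nonzero real analytic function on $\R^d$ vanishes on $\partial\Omega_{\theta_0}$. Otherwise, this function or one of its derivatives would vanish there with a nonzero gradient at some point, and $\theta_0$ would be smooth near that point.

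Let $\phi_1,\phi_2$ be orthonormal. The real analytic functions
\[
|f_1|^2-|f_2|^2,\qquad\mathrm{Re}\,f_1\overline{f_2},\qquad\mathrm{Im}\,f_1\overline{f_2}
\]
span a space of dimension at least $2$. Otherwise the ratio $f_1:f_2$ would take at most two values, and $f_1,f_2$ would be proportional. Their restrictions to $\partial\Omega_{\theta_0}$ span a space of the same dimension. Hence the traceless part of the $2\times2$ matrix $\big((\Kc'\phi_j,\phi_l)\big)$ has a differential in $\theta$ of rank at least $2$ at $\theta_0$.

Consider the triples $(R,\phi_1,\phi_2)$ where $R\in[1/N,N]$ and $\phi_1,\phi_2$ are orthonormal eigenvectors with a common eigenvalue at least $1/N$. At $\theta_0$ they form a compact set. Any sequence of such triples with $\theta\to\theta_0$ has a subsequence converging to this set. We can therefore find a finite dimensional space $W$ of directions such that the rank condition holds along $W$, for all such triples and all $\theta\in\theta_0+W$ close to $\theta_0$.

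Take such a point $(\theta,R)$, with an eigenvalue $\lambda\geq1/N$ of multiplicity $q\geq2$. Nearby, the corresponding $q$ eigenvalues are those of a smooth Hermitian $q\times q$ matrix, whose differential at $(\theta,R)$ is the compression of $d\Kc'$ to the eigenspace. The multiplicity remains $q$ only where this matrix is scalar. By the rank condition, this happens within a submanifold of codimension $2$ of $(\theta_0+W)\times\R$. For each $q$, countably many such neighborhoods cover all the triples $(\theta,R,\lambda)$ of multiplicity $q$. The projections of the corresponding submanifolds to $\theta_0+W$ have measure zero, so $\theta_0$ lies in the closure of $\mathcal G_N$.
\end{proof}

\begin{remark}
Assumption~1 of \cite{FLH} also asks that the eigenvalues be distinct numerically. At fixed precision this fails for large $R$ as soon as both domains contain a cube, as recalled in the introduction. Algorithm~\ref{algo} uses neither form of the assumption.
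\end{remark}

\section{Perspectives and open questions}

We have shown that for a Lipschitz space domain and a convex Fourier domain, the cluster of eigenvalues near $1$ can be resolved by a sequence of polynomially conditioned problems. The idea of \cite{FLH}, to reach the target by varying a mask, becomes a stable method when the quantity carried along is a coarse scaling rather than an eigenvector.

The main limitation is the cost. The grid $\Gamma$ has at least of the order of $R^{4d}$ points, and with our parameters a direct diagonalization in extended precision would be faster. Adaptive grids and iterative solvers for the sparse matrix $\bP$ are natural ways to try to reduce it.

Several cases are not covered. Convexity is what allows the growth of $b_\tau$ to encode the Fourier mask, and we have no stable algorithm when neither domain is convex. We approximate the operator $\Kc$ itself, and not the matrix of \cite{FLH} obtained by sampling both variables, whose discrete norm is not covered by Lemma~\ref{lem:markov}. Finally, Theorem~\ref{thm:simple} gives no lower bound on the gaps $\gamma_k$, and it would be useful to know how small they typically are.

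\end{document}
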